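# Effects of more data and cleaner labels on the optimal k-nearest neighbor classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the k-nearest neighbor classifier (k-NN) can lose from more training instances or cleaner labels when k is always chosen to minimize the expected error. In every domain, enlarging the training set at most doubles this error, and the error never exceeds 1/2. These are the only restrictions on continuous learning curves on the scale $N=2^{Rd}$, $0<R<1$, with $N$ training instances and $d$ uniform Boolean attributes. Every curve that obeys them is approximated by a fixed concept with enough irrelevant attributes. Monotone concepts give the same curves up to a scale factor. When the training set grows by a factor of at most $\lambda$, the worst ratio of errors is $2-\Theta(\sqrt{\ln\lambda/\lambda})$ as $\lambda\to\infty$. Finally, flipping training labels at any rate $0<\sigma<1/2$ can reduce the optimal error. In the limit of small errors, the largest factor of reduction is exactly $\max_{z\ge0}\Phi(z)/\Phi((1-2\sigma)z)$, where $\Phi$ is the standard normal distribution function.

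*Keywords:* k-Nearest neighbor classifier; Average-case analysis; Learning curve; Class noise; Optimal value of k

## 1. Introduction

The k-nearest neighbor classifier labels a test instance by a vote among the $k$ closest training instances. Its accuracy depends strongly on $k$. It is therefore natural to study the *optimal k-NN*, which uses the best $k$ for the given domain, training set size and noise rate.

The classical analyses let the training set grow in a fixed domain. Cover and Hart [5] bounded the limiting error, and Hall et al. [7] found the asymptotically optimal $k$ for smooth distributions. Cannings et al. [2] showed that label noise can improve the asymptotic performance of k-NN, but the gain there comes from noise rates that vary with the instance and its class. These analyses do not compare two finite training sets in an arbitrary domain.

Other studies ask whether more data always help. Devroye et al. [6, Section 6.8] gave a domain where 1-NN is better with one training instance than with two. That example disappears when $k$ is tuned, because 2-NN on two instances has the same error as 1-NN on one. Loog et al. [11] found non-monotone curves for empirical risk minimizers. Chen et al. [4] prescribed the ascents and descents of the least squares error as features are added. Nakkiran et al. [14] showed that optimal tuning makes ridge regression monotone in the isotropic Gaussian linear model, though not for every distribution. Pestov [17] and Bousquet et al. [1] built consistent rules whose error never increases. None of these results describes the learning curves of the optimal k-NN.

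Such curves were computed by Okamoto and Yugami [16], following the average-case analysis of 1-NN by Langley and Iba [10]. For the $m$-of-$n$ concepts with irrelevant attributes that they plotted, the optimal k-NN improves with more training instances and deteriorates with class noise. They also proved that the accuracy of 1-NN is linear in the rate of class noise in the training set, and they proposed treating a wider range of concepts.

In this paper, we determine how far these two effects extend to arbitrary concepts. Both hold up to a constant factor. We construct examples that attain the factors with uniform Boolean attributes, deterministic concepts and the Hamming distance.

First, in the noise-free domain, we show that more data can at most double the optimal error. We then characterize the continuous learning curves on the exponential scale. For example, squaring the size of the training set can take the best accuracy over all $k$ from about 75% to about 50%.

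Next, in the noisy domain, we find the exact factor by which class noise can reduce a small optimal error. The same construction gives the rate at which the factor two is approached as the training set grows.

We close with the questions that remain. The longer proofs are in the appendices.

## 2. Problem description

A *domain* consists of a distribution on $\{-1,1\}^d$ and a concept $f:\{-1,1\}^d\to\{-1,1\}$. It is *uniform* if the distribution is uniform. A concept on $n$ attributes is extended to $d=n+l$ attributes by appending $l$ irrelevant ones.

The classifier is that of [16]. It stores $N$ independent training instances and takes a majority vote among the $k$ nearest in the Hamming distance. Ties in distance and in the vote are broken uniformly at random. Class noise flips each training label independently with probability $\sigma<1/2$. Test labels are noise-free.

We write $\mathscr E_k(N,\sigma)$ for the expected error, which is one minus the expected accuracy, and put
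$$\mathscr E^*(N,\sigma)=\min_{1\le k\le N}\mathscr E_k(N,\sigma).$$
The argument $\sigma$ is omitted when it is zero. As in [16], the optimal $k$ does not depend on the particular training set drawn.

**Table 1.** Characteristics of a learning problem

| Symbol | Meaning |
|---|---|
| $k$ | Size of the vote |
| $N$ | Size of the training set |
| $d$ | Total number of attributes |
| $R=(\log_2N)/d$ | Size of the training set on the exponential scale |
| $\sigma$ | Rate of class noise; we put $\gamma=1-2\sigma$ |

**Definition 1.** Let $S$ be a sum of $k$ independent signs, each with mean $u\in[-1,1]$. The *vote error* is $\psi_k(u)=\Pr(S<0)+\frac12\Pr(S=0)$. We put $a_k=1-2\psi_k$.

Deleting a random vote shows that $\psi_{2j}=\psi_{2j-1}$. Differentiating the binomial tail then gives
$$a_k(u)=s_k\int_0^u(1-v^2)^{\lceil k/2\rceil-1}\,dv,\qquad s_{2j-1}=s_{2j}=2j\binom{2j}{j}4^{-j}.\tag{1}$$
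Thus $a_k$ is odd and increasing. On $[0,1]$ it is concave, and it is nondecreasing in $k$. The usual bounds on the central binomial coefficient give $k/2\le s_k^2\le k$. For $u\ge0$, Hoeffding's inequality and Eq. (1) give
$$\psi_k(u)\le\exp(-ku^2/2),\qquad \psi_k(-u)\le\tfrac12(1+u\sqrt k).\tag{2}$$
By the central limit theorem and monotonicity in $u$,
$$\sup_u|\psi_k(u)-\Phi(-u\sqrt k)|\to0\qquad(k\to\infty).\tag{3}$$

**Definition 2.** For $0<\gamma<1$, let $\Gamma(\gamma)=\max_{z\ge0}\Phi(z)/\Phi(\gamma z)$.

We have $1<\Gamma(\gamma)<2$, and $\Gamma(\gamma)\to2$ as $\gamma\to0$.

**Definition 3.** For a real function $g$ on the cube, $g^{=j}$ is the homogeneous part of degree $j$ of its multilinear expansion. The *noise operator* is $T_\rho g=\sum_j\rho^jg^{=j}$.

Equivalently, $T_\rho g(x)$ is the mean of $g$ after each attribute of $x$ is flipped independently with probability $(1-\rho)/2$ [15].

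## 3. Analysis in a noise-free domain

In this section, we first express the expected error through averages over neighborhoods. We then use this expression to determine the possible learning curves.

### 3.1. Expected accuracy

Fix a test instance $x$ with label $y$. A training instance at distance $r$ from $x$ receives the rank
$$U=\Pr(\mathrm{dist}<r)+V\Pr(\mathrm{dist}=r),$$
where $V$ is an independent uniform variable on $(0,1)$. The ranks are independent and uniform, and k-NN selects the $k$ smallest. Let $\mu_x(t)$ be the mean label of a training instance given $U\le t$. We call $y\mu_x(t)$ the *margin*.

Let $\tau_{N,k}$ be the $(k+1)$th smallest rank, with $\tau_{N,N}=1$. Given $\tau_{N,k}=t$ and the set of selected indices, the $k$ selected labels are independent with mean $\mu_x(t)$. This conditioning is standard; see [3]. Hence
$$\mathscr E_k(N)=\mathbb E\,\psi_k\big(y\mu_x(\tau_{N,k})\big),\tag{4}$$
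where $\tau_{N,k}$ is independent of $(x,y)$. Eq. (4) also holds for other distances and for random labels. Taking $k=N$, we get
$$\mathscr E^*(N)\le\tfrac12-\tfrac12(\mathbb Ey)\,a_N(\mathbb Ey)\le\tfrac12.\tag{5}$$

Now assume that the domain is uniform. For a training instance $X$, the signs $\xi_i=x_iX_i$ are independent and fair. If the label at $X$ has mean $\eta(X)$, then by symmetry
$$\mu_x(t)=\sum_jB_j(t)\,\eta^{=j}(x),\qquad B_j(t)=\mathbb E[\xi_1\cdots\xi_j\mid U\le t].\tag{6}$$
Put $Z=\frac1d\sum_i\xi_i$. Multiplying $\xi_1\cdots\xi_j$ by $Z$ shows that $\mathbb E[\xi_1\cdots\xi_j\mid Z]=K^d_j(Z)$, where
$$K_0^d=1,\qquad K_1^d=z,\qquad zK_j^d=\tfrac jdK_{j-1}^d+\big(1-\tfrac jd\big)K_{j+1}^d.\tag{7}$$
These are the normalized Krawtchouk polynomials [12].

Let $I(\rho)=1-H((1-\rho)/2)$, where $H$ is the binary entropy in bits. This is an increasing homeomorphism of $[0,1]$. We put
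$$\rho(t)=I^{-1}\big(\min\{1,\tfrac1d\log_2\tfrac1t\}\big),\qquad t_r=\Pr(\mathrm{dist}\le r),\qquad z_r=1-\tfrac{2r}{d-1}.$$
The following claim collects the estimates we need. Part (b) is a classical identity. A counterpart of (a) for kernel smoothing on spheres appears in [18].

**Claim 4.** *Fix $j\ge1$ and let $d\to\infty$ in a uniform domain.*

(a) *$B_j(t)-\rho(t)^j\to0$ uniformly for $0<t\le1$.*

(b) *The function $tB_j(t)$ is linear on $[t_{r-1},t_r]$, with slope $K_j^d(1-2r/d)$. For $0\le r<d$, we have $t_rB_j(t_r)=2^{-d}\binom{d-1}{r}K^{d-1}_{j-1}(z_r)$.*

(c) *$K_j^d\to z^j$ coefficientwise, and $K_j^d(z)/z^j\to1$ uniformly for $z\ge\frac12d^{-1/4}$.*

(d) *For each constant $C$, $B_j(t)=O(d^{-j/5})$ uniformly for $t\ge\exp(-C\sqrt d)$.*

### 3.2. Predicted behavior

#### 3.2.1. Effect of the number of training instances

A larger training set can poll the same neighborhood with more voters. This helps where the margin is positive. Where the margin is negative, the smaller vote already errs with probability at least $1/2$. Hence the error should at most double, as in the familiar comparison of a majority vote with a randomly chosen voter [9]. The following claim makes this precise.

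**Claim 5.** *In every domain, if $N\le N'\le\lambda N$, then*
$$\mathscr E^*(N')\le\frac{2}{1+w(\lambda)}\,\mathscr E^*(N),\qquad w(\lambda)=\max\Big\{\frac1{\sqrt{6\lambda-5}},\ \frac1{24}\sqrt{\frac{\ln\lambda}{\lambda}}\Big\}.$$

In particular, once the optimal k-NN reaches accuracy $1-\varepsilon$, it never falls below $1-2\varepsilon$.

#### 3.2.2. Learning curve

We next show that, on the exponential scale, Eq. (5) and the factor two are the only restrictions.

**Definition 6.** A continuous function $e:[0,1]\to[0,1]$ is *attainable* if, for every $0<\delta<1/2$, there is a concept on $n$ attributes with the following property. For all sufficiently large $l$, the uniform domain with $d=n+l$ satisfies
$$|\mathscr E^*(N)-e(R)|\le\delta\quad\text{for every $N$ with }\delta\le R\le1-\delta.$$

**Claim 7.** *A continuous function $e:[0,1]\to[0,1]$ is attainable if and only if*
$$e(R')\le\min\{\tfrac12,\ 2e(R)\}\quad\text{for all }0\le R\le R'\le1.\tag{8}$$

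Thus the optimal error can move between approximately $\varepsilon$ and $2\varepsilon$ any prescribed number of times, for any $0<\varepsilon\le1/4$. Taking $e=1/4$ on $[0,0.4]$ and $e=1/2$ on $[0.6,1]$, with linear interpolation, gives the following corollary.

**Corollary 8.** *For every $\delta>0$, there are a uniform domain and an $N$ such that some $k$ has accuracy at least $3/4-\delta$ with $N$ training instances, while every $k$ has accuracy at most $1/2+\delta$ with $N^2$ training instances.*

To prove Claim 7 we must defeat every $k$ at once, so we must prescribe the margin for neighborhoods of all sizes. By Eq. (6), this calls for homogeneous polynomials of many different degrees that agree on most instances, although they are orthogonal. We obtain them from the simplex code [12].

A *block of order $m$* consists of $2^m-1$ attributes $x_v$, indexed by the nonzero $v\in\mathbb F_2^m$. Its *syndrome* $\theta=\sum_{v:x_v=-1}v$ is uniform on $\mathbb F_2^m$. For $c\ne0$, the character
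$$(-1)^{c\cdot\theta}=\prod_{v:\,c\cdot v=1}x_v$$
has degree exactly $2^{m-1}$. Any real function $g$ on the nonzero syndromes extends to a function $\bar g$ of mean zero, by setting $\bar g(0)=-\sum_{v\ne0}g(v)$. Therefore
$$\bar g(\theta)\text{ is homogeneous of degree }2^{m-1},\qquad\|\bar g\|_\infty\le2^m\|g\|_\infty.\tag{9}$$
Multiplying a monomial by the parity of all the attributes in the blocks replaces it with the complementary monomial. Our concepts are perturbations of this parity by polynomials of lower degree obtained in this way.

#### 3.2.3. Monotone concepts

The $m$-of-$n$ concepts are monotone in their attributes. The following claim shows that this property alone does not improve the factor two.

**Claim 9.** *Let $e:[0,1]\to[0,1]$ be continuous and satisfy (8), and let $0<\delta<1/2$. For some $n$, there is a monotone concept on $2n$ attributes such that, in the uniform domain with sufficiently many irrelevant attributes,*
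$$|2^n\mathscr E^*(N)-e(R)|\le\delta\quad\text{for every $N$ with }\delta\le R\le1-\delta.$$

## 4. Analysis in a noisy domain

In this section, we bound the benefit of class noise and then construct a domain that attains the bound for small errors.

### 4.1. Expected accuracy

Class noise multiplies the mean of each training label by $\gamma$. Eq. (4) becomes
$$\mathscr E_k(N,\sigma)=\mathbb E\,\psi_k\big(\gamma y\mu_x(\tau_{N,k})\big).\tag{10}$$
The bound $\mathscr E^*\le1/2$ and Claim 5 hold at each fixed noise rate, with the same proofs.

For $k=1$, Eq. (10) gives the linear law $\mathscr E_1(N,\sigma)=\sigma+\gamma\mathscr E_1(N)$ of [16, Claim 9]. So noise never helps a 1-NN that is better than chance. For general $k$ we have the following bounds.

**Claim 10.** *Let $0<\sigma<1/2$.*

(a) *In every domain, $\mathscr E^*(N)\le\mathscr E^*(N,\sigma)/(1-\sigma)$.*

(b) *For every $\delta>0$ there is an $\varepsilon>0$, depending only on $\sigma$ and $\delta$, such that $\mathscr E^*(N,\sigma)\le\varepsilon$ implies $\mathscr E^*(N)\le(\Gamma(\gamma)+\delta)\,\mathscr E^*(N,\sigma)$.*

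**Proof.** Take the $k$ that is optimal under noise, and compare the integrands of Eqs. (4) and (10). At a margin $u\ge0$, we have $\psi_k(u)\le\psi_k(\gamma u)$. At a margin $-u\le0$, concavity and $a_k\le1$ give
$$\psi_k(-\gamma u)\ge\frac{1+\gamma a_k(u)}2\ge\frac{1+\gamma}2\cdot\frac{1+a_k(u)}2=(1-\sigma)\psi_k(-u).$$
This proves (a).

Since $\psi_k(-\gamma u)\ge1/2$, Eq. (3) gives $\psi_k(-u)\le(\Gamma(\gamma)+\delta)\psi_k(-\gamma u)$ for all $u\ge0$, once $k\ge k_0(\sigma,\delta)$. Each vote is wrong with probability at least $\sigma$, so $\mathscr E_k(N,\sigma)\ge\sigma^k$. Hence $\varepsilon=\sigma^{k_0}$ proves (b). □

### 4.2. Predicted behavior

#### 4.2.1. A domain with one useful neighborhood size

Noise helps by making a slightly wrong vote less decisive. Ordinarily, a noise-free learner could get the same effect by lowering $k$. To prevent this, we construct a domain where, among the neighborhood sizes the sample can reach, only one is useful.

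**Claim 11.** *Let $0<\pi<1$, $z>0$ and $\delta>0$. Let finitely many pairs $(\lambda,\sigma)$ be given, with $\lambda\ge1$ and $0\le\sigma<1/2$. There are a uniform domain and an integer $N_0$ such that every given pair satisfies*
$$\Big|\mathscr E^*(\lfloor\lambda N_0\rfloor,\sigma)-\min\big\{\tfrac12,\ \pi\,\Phi(\gamma\sqrt\lambda\,z)\big\}\Big|\le\delta.$$

#### 4.2.2. Effect against noise level

Apply Claim 11 to the pairs $(1,0)$ and $(1,\sigma)$, with $\pi$ small and $z$ the maximizer in Definition 2. Together with Claim 10(b), this gives the exact benefit of noise.

**Corollary 12.** *For every $0<\sigma<1/2$,*
$$\lim_{\varepsilon\to0}\ \sup\Big\{\frac{\mathscr E^*(N)}{\mathscr E^*(N,\sigma)}:\ \mathscr E^*(N,\sigma)\le\varepsilon\Big\}=\Gamma(1-2\sigma).$$
*The supremum is over all $N$ and all domains. The limit is unchanged if only uniform domains are allowed.*

At noise levels of 10%, 30% and 45%, this factor is about 1.07, 1.29 and 1.69.

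#### 4.2.3. Effect of a bounded increase in the training set

Let $C(\lambda)$ be the least constant such that $\mathscr E^*(N')\le C(\lambda)\mathscr E^*(N)$ in every domain whenever $N\le N'\le\lambda N$.

**Corollary 13.** *For every $\lambda>1$,*
$$1<\Gamma(\lambda^{-1/2})\le C(\lambda)\le\frac2{1+w(\lambda)}.$$
*In particular, $C(\lambda)=2-\Theta(\sqrt{\ln\lambda/\lambda})$ as $\lambda\to\infty$.*

**Proof.** The upper bound is Claim 5. For the lower bound, apply Claim 11 to $(1,0)$ and $(\lambda,0)$ with $\pi=1/2$, and optimize over $z$. Taking $z=\sqrt{\ln\lambda}$ in Definition 2 gives $\Gamma(\lambda^{-1/2})\ge2-O(\sqrt{\ln\lambda/\lambda})$. □

For example, doubling the training set can raise the optimal error by more than a tenth of its value.

## 5. Concluding remarks

We have determined how far two effects observed in [16] extend to arbitrary concepts. More data can multiply the error of the optimal k-NN by at most two, and on the exponential scale every continuous curve obeying this bound and the bound $1/2$ is attainable. Removing class noise can multiply a small error by a factor arbitrarily close to $\Gamma(1-2\sigma)$, and asymptotically by no more.

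Our examples use many attributes and exponentially large training sets, and the monotone examples have very small errors. They are not $m$-of-$n$ concepts, so they do not contradict the curves in [16]. We do not know whether the optimal k-NN has a monotone learning curve on every $m$-of-$n$ concept under the uniform distribution.

Two constants also remain undetermined. One is $C(\lambda)$ for fixed $\lambda>1$. The other is the largest benefit of noise when the error is not small, which lies between $\Gamma(1-2\sigma)$ and $1/(1-\sigma)$.

## Appendix A. Proof of Claim 4

**Proof.** Part (c) follows from Eq. (7) by induction on $j$, since $dz^2\to\infty$ in the stated range.

For (b), a rank in $(t_{r-1},t_r)$ belongs to a uniform instance at distance $r$. This gives the slope. Next, let $r'$ count the negative signs among $\xi_2,\dots,\xi_d$. Averaging over $\xi_1$ gives
$$\mathbb E[\xi_1\cdots\xi_j\mathbf 1_{\mathrm{dist}\le r}]=\tfrac12\,\mathbb E[\xi_2\cdots\xi_j\mathbf 1_{r'=r}],$$
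which is the stated identity.

For (a), we use the standard binomial bounds
$$\frac{2^{-dI(1-2r/d)}}{d+1}\le t_r\le2^{-dI(1-2r/d)}\qquad(0\le r\le d/2).\tag{A.1}$$
Fix $\varepsilon>0$. The upper bound shows that $\Pr(Z>\rho(t)+\varepsilon)/t\to0$ uniformly in $t$.

If $\rho(t)\ge\varepsilon$, the lower bound gives $\Pr(Z\ge\rho(t)-\varepsilon)\ge t$ for large $d$. Then $U\le t$ forces $Z\ge\rho(t)-\varepsilon$. If $\rho(t)<\varepsilon$, we use $\Pr(Z<-\varepsilon\mid U\le t)\le\Pr(Z<-\varepsilon)\to0$, which holds because $Z$ is a nonincreasing function of $U$.

Thus $Z-\rho(t)\to0$ in conditional probability, uniformly in $t$. Since $B_j(t)=\mathbb E[K_j^d(Z)\mid U\le t]$, part (c) gives (a).

For (d), Eq. (7) gives $K_j^d(z)=O(d^{-j/5})$ for $|z|\le d^{-1/5}$. The other values of $Z$ have conditional probability at most $2\exp(-d^{3/5}/2)/t$, and $|K_j^d(Z)|\le1$. □

## Appendix B. Proof of Claim 5

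**Proof.** We view the smaller training set as a subsample of the larger, as in analyses of bagging [8]. Fix $k\le N$ and draw $N'$ independent uniform ranks. Compute $\tau=\tau_{N,k}$ from the first $N$ ranks. Let $\nu\ge k$ be the number of all $N'$ ranks below $\tau$.

Then $\tau=\tau_{N',\nu}$. The variable $\nu$ depends only on the relative order of the ranks, so it is independent of their order statistics. Hence
$$\mathscr E_k(N)=\sum_{j\ge k}\Pr(\nu=j)\,\mathbb E\,\psi_k\big(y\mu_x(\tau_{N',j})\big).\tag{B.1}$$
Also,
$$\mathbb E\nu-k=(N'-N)\frac{k+1}{N+1}\le(\lambda-1)(k+1).\tag{B.2}$$

Suppose that numbers $w_j\in[0,1]$ satisfy
$$\psi_k\ge\tfrac12(1+w_j)\,\psi_j\quad\text{on }[-1,1].\tag{B.3}$$
Then Eq. (B.1) gives $\mathscr E_k(N)\ge\frac12(1+\mathbb Ew_\nu)\mathscr E^*(N')$. Since $\psi_k\ge\psi_j$ on $[0,1]$, we need to check (B.3) only at $-u\le0$. We give two choices of $w_j$.

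First, take $w_j=s_k/s_j$. Eq. (1) gives $a_k(u)\ge w_ja_j(u)$. Now (B.3) follows from $1+wa\ge\frac12(1+w)(1+a)$ for $w,a\in[0,1]$.

The ratio $s_{i+1}/s_i$ is $1$ for odd $i$ and $(i+1)/i$ for even $i$. With $s_{i+1}^2\le i+1$, this gives $s_{i+1}^2-s_i^2\le2$. Also $s_k^2\ge(k+1)/3$. Therefore
$$w_j\ge\Big(1+6\,\frac{j-k}{k+1}\Big)^{-1/2}.$$
Jensen's inequality and (B.2) give $\mathbb Ew_\nu\ge(6\lambda-5)^{-1/2}$.

Second, put $\Delta=\sqrt{\ln\lambda/\lambda}$. Take $w_j=\Delta/12$ for $j\le4\lambda k$, and $w_j=0$ otherwise. Only $j\le4\lambda k$ needs checking. Let $u_0=\Delta/(8\sqrt k)$. For $u\ge u_0$, Eq. (1) gives
$$a_k(u)\ge\sqrt{k/2}\;u_0(1-ku_0^2)\ge\Delta/12,$$
which implies (B.3).

For $u\le u_0$, let $P_\pm$ be the laws of $j$ independent signs with means $\pm u$. By the Cauchy–Schwarz inequality,
$$\psi_j(u)=\tfrac12\sum\min(P_+,P_-)\ge\tfrac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac14(1-u^2)^j\ge\tfrac14\lambda^{-1/8}\ge\Delta/12.$$
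Thus $\psi_j(-u)\le1-\Delta/12$, while $\psi_k(-u)\ge1/2$. Again (B.3) holds. Since $\mathbb E\nu\le2\lambda k$, Markov's inequality gives $\mathbb Ew_\nu\ge\Delta/24$. □

## Appendix C. Proof of Claim 7

We first construct a concept with prescribed margins under the noise operator. Probabilities below refer to a uniform instance.

**Claim 14.** *Let $\varphi:[0,1]\to[0,1/2]$ be continuous, $0<\rho_0<\rho_1<1$, and $0<\alpha<1/10$. There are a concept $f$ on $n$ attributes, a number $\beta>0$ and a continuous $\zeta:[\rho_0,\rho_1]\to(0,1/n]$ such that $M_\rho=fT_\rho f$ has the following properties.*

(a) *$\Pr(M_\rho\le-\beta)$ is at least $\frac12-6\alpha$ for $0\le\rho\le\rho_0/2$, and at least $2\varphi(\rho)-6\alpha$ for $\rho_0/2\le\rho\le\rho_1$.*

(b) *For $\rho_0\le\rho\le\rho_1$, we have $\Pr(M_\rho<-2\alpha^2\zeta(\rho))\le6\alpha$ and $\Pr(M_\rho<\zeta(\rho)/2)\le2\varphi(\rho)+8\alpha$.*

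(c) *$\|T_\rho f\|_\infty\le\alpha$ for $0\le\rho\le\rho_1$.*

**Proof.** *Target margins.* Choose $m$ with $2^{-m}\le\alpha$, and put $D=2^{m-1}$. Take a block of order $m$. Identify its syndromes with the numbers $\theta\in\{0,2^{-m},\dots,1-2^{-m}\}$, sending the zero syndrome to $0$.

For each $\theta\ne0$, choose a continuous $q_\theta:[0,1]\to[-\alpha^2,1]$ such that
$$q_\theta(\rho)=\begin{cases}-\alpha^2&\text{if }\rho\le\rho_0/2\text{ or }\theta\le2\varphi(\rho),\\ 1&\text{if }\rho\ge\rho_0\text{ and }\theta\ge2\varphi(\rho)+\alpha.\end{cases}$$
This is possible because the two conditions define disjoint closed sets. The Weierstrass theorem in the variable $\rho^D$ gives coefficients with
$$\Big|\sum_{s=0}^Sc_s(\theta)\rho^{sD}-q_\theta(\rho)\Big|\le\alpha^2/8\qquad(0\le\rho\le1).$$

*Homogeneous terms.* Add $L$ further blocks, of orders $m+i$ for $0\le i<L$, where $2^L>S$. Let $h_i$ be the extension (9) of the constant $1$ on block $i$. It has degree $2^iD$. Let $G$ be the event that all $L+1$ syndromes are nonzero. Because the orders increase, $\Pr(G)\ge1-3\alpha$ for every $L$.

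The blocks contain $n_0=2^{m+L}-L-1$ attributes. Let $\chi$ be their parity, and put $j_0=n_0-2^LD$. Let $H_s$ be the product of those $h_i$ for which binary digit $i$ of $s$ is zero. Its degree is $(2^L-1-s)D$. Hence $\chi\bar c_sH_s$ is homogeneous of degree $j_0+sD$, and it equals $\chi c_s(\theta)$ on $G$.

By (9), $\sum_s\|\bar c_sH_s\|_\infty\le C2^{mL+L^2}$, with $C\ge1$ independent of $L$. Define
$$\kappa=\frac{\alpha}{C2^{mL+L^2}},\qquad b=\frac{\alpha^2\kappa}{8}\Big(\frac{\rho_0}2\Big)^{j_0},\qquad\eta=\chi\Big(1-2\alpha+\kappa\sum_s\bar c_sH_s\Big)+b.$$
Then $|\eta|\le1$ and $\chi\eta\ge1-4\alpha$ everywhere. On $G$,
$$\chi T_\rho\eta=\kappa\rho^{j_0}\Big(\sum_sc_s(\theta)\rho^{sD}+(1-2\alpha)\frac{\rho^{2^LD}}{\kappa}\Big)+b\chi.\tag{C.1}$$
For large $L$, we have $\rho_1^{2^LD}/\kappa\le\alpha^2/8$.

*A deterministic concept.* Add $r$ disjoint groups of $r'$ attributes each. Use their $r$ parities to select a number $\omega$ uniformly from the midpoints of $2^r$ equal subintervals of $[-1,1]$. Let $f=1$ if $\omega<\eta$, and $f=-1$ otherwise.

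The mean of $f$ over $\omega$ is within $2^{1-r}$ of $\eta$. After the flips that define $T_\rho$, the $r$ parities are independent with means $\pm\rho^{r'}$. Hence
$$\|T_\rho f-T_\rho\eta\|_\infty\le2^{1-r}+r\rho_1^{r'}\le b/2\qquad(\rho\le\rho_1)$$
for suitable $r,r'=O(j_0)$, as $L\to\infty$. Also $\Pr(f\ne\chi)\le2\alpha+2^{-r}\le3\alpha$.

*Verification.* The event $G\cap\{f=\chi\}$ has probability at least $1-6\alpha$. On this event, Eq. (C.1) gives
$$|M_\rho-\kappa\rho^{j_0}q_\theta(\rho)|\le\tfrac12\alpha^2\kappa\rho^{j_0}\qquad(\rho_0/2\le\rho\le\rho_1).$$
It also gives $M_\rho\le-b/2$ when $\rho\le\rho_0/2$ and $\chi=-1$. Since $\theta$ is uniform, (a) and (b) follow with $\beta=b/2$ and $\zeta(\rho)=\kappa\rho^{j_0}$.

Finally, $n=n_0+rr'=O(j_0^2)$, while $\zeta\le\rho_1^{j_0}$ and $\|T_\rho f\|_\infty\le\rho_1^{j_0}+2b$. Thus $\zeta\le1/n$ and (c) hold for large $L$. □

**Proof of Claim 7.** Necessity follows from Eq. (5), Claim 5 and continuity.

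For sufficiency, apply Claim 14 with $\varphi=e\circ I$, $\rho_0=I^{-1}(\delta)$ and $\rho_1=I^{-1}(1-\delta/2)$. Keep $f$ fixed and let $l\to\infty$. All estimates below are uniform over $R\in[\delta,1-\delta]$, and the constants in $O(\alpha)$ are absolute. Put $\rho_R=I^{-1}(R)$.

By Eq. (6) and Claim 4(a),
$$f(x)\mu_x(t)=M_{\rho(t)}(x)+o(1)\tag{C.2}$$
uniformly in $x$ and $t$. For every $k$, we have $\Pr(\tau_{N,k}<1/(Nd))\le1/d$. Hence $\rho(\tau_{N,k})\le\rho_R+o(1)$ with probability $1-o(1)$, uniformly in $k$.

For bounded $k$, Markov's inequality also gives $\tau_{N,k}\le d/N$ with probability $1-o(1)$. Therefore
$$\mathscr E_k(N)=\mathbb E\,\psi_k(M_{\rho_R})+o(1)\qquad\text{for bounded }k.\tag{C.3}$$

For the upper bound, take $k=\lceil(\alpha\zeta(\rho_R))^{-2}\rceil$, which is bounded independently of $l$ and $R$. Claim 14(b) and (2) give
$$\mathscr E_k(N)\le6\alpha+(2e(R)+8\alpha)\big(\tfrac12+2\alpha\big)+\exp\Big(-\frac1{8\alpha^2}\Big)+o(1)=e(R)+O(\alpha)+o(1).$$

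For the lower bound, choose $k_0$ with $\exp(-k_0\beta^2/8)\le\alpha$. If $k<k_0$, a negative margin has vote error at least $1/2$. Eq. (C.3) and Claim 14(a) then give $\mathscr E_k(N)\ge e(R)-3\alpha-o(1)$.

If $k\ge k_0$, consider any $t$ with $\rho(t)\le\rho_R+o(1)$. By Claim 14(a), Eq. (C.2) and (8), the margin is at most $-\beta/2$ with probability at least
$$\min\{\tfrac12,\ 2\varphi(\rho(t))\}-6\alpha\ge e(R)-6\alpha-o(1).$$
At such a margin the vote error is at least $1-\alpha$. Hence $\mathscr E_k(N)\ge e(R)-7\alpha-o(1)$, uniformly in $k\ge k_0$. Taking $\alpha$ small proves the claim. □

## Appendix D. Proof of Claim 9

**Proof.** Keep $\rho_0,\rho_1$ from the proof of Claim 7. Write $A=(1+\rho^2)/2$ and $\tilde\rho=\rho/A$. The map $\rho\mapsto\tilde\rho$ is an increasing homeomorphism of $[0,1]$. Take $f$ from Claim 14, with endpoints $\tilde\rho_0,\tilde\rho_1$ and with $\varphi(\tilde\rho)=e(I(\rho))$.

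For $n$ pairs of attributes $(x_i,x_i')$, put $v_i=(x_i+x_i')/2$. Let $F_0$ be the sign of $\sum_i2^{-i}v_i$. It equals the first nonzero $v_i$, and it is zero on the event $Q=\{v=0\}$. Define
$$F=F_0+f(x)\mathbf 1_Q.$$
Raising any attribute strictly increases the sum, so $F$ is monotone. Also $\Pr(Q)=2^{-n}$, and $x$ is uniform given $Q$.

Consider the flips that define $T_\rho$. A pair with $v_i=0$ keeps this value with probability $A$. Given that it does, its first attribute has mean $\tilde\rho x_i$. A pair with $v_i\ne0$ takes the value zero with probability $1-A$, and its first attribute is then uniform. In both cases the new $v_i$ has mean $\rho v_i$. On $Q$, it follows that $T_\rho F_0=0$ and
$$FT_\rho F=A^nM_{\tilde\rho}(x).\tag{D.1}$$

Induction on the number of pairs gives $|T_\rho F_0|\le\rho/A$, because $\rho+(1-A)\rho/A=\rho/A$. If $v_i$ is the first nonzero entry, we obtain
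$$F\,T_\rho F_0\ge A^{i-1}\big(\rho-(1-A)\rho/A\big)=A^{i-2}\rho^3\ge A^n\rho^3.$$
From any instance, the flips lead into $Q$ with probability at most $A^n$. Given that they do, the mean of $f$ is an average of values of $T_{\tilde\rho}f$. By Claim 14(c),
$$FT_\rho F\ge A^n(\rho^3-\alpha)\qquad\text{outside }Q,\text{ for }\rho\le\rho_1.\tag{D.2}$$

By Eq. (D.1), the margins on $Q$ are those of Claim 14 multiplied by $A^n\ge2^{-n}$. The lower bound in Appendix C therefore applies conditionally on $Q$, with $2^{-n}\beta$ in place of $\beta$. It gives $2^n\mathscr E^*(N)\ge e(R)-O(\alpha)-o(1)$.

For the upper bound, take $k=\lceil(\alpha A^n\zeta(\tilde\rho))^{-2}\rceil$ at $\rho=\rho_R$. The error conditional on $Q$ is at most $e(R)+O(\alpha)+o(1)$, as before. If $\alpha\le\rho_0^3/2$, then (D.2), (2) and $\zeta\le1/n$ bound the error outside $Q$ by
$$\exp\big(-\rho_0^6n^2/(8\alpha^2)\big)+o(1).$$
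When $\alpha$ is small in terms of $\rho_0$, this is at most $\alpha2^{-n}+o(1)$. Since $n$ stays fixed as $l\to\infty$, the claim follows. □

## Appendix E. Proof of Claim 11

**Proof.** Fix a small $\alpha>0$ and let $d\to\infty$. We first use random labels, and remove the randomness at the end. The letter $c$ denotes positive constants independent of $d$. The constants in $O(\alpha)$ are absolute.

*A polynomial with a double zero.* Take three blocks of order $m\ge5$, with $2^{-m}\le\alpha$. Put $D=2^{m-1}$ and $n=3(2D-1)$. Let $\chi$ be the parity of these $n$ attributes. Let $h_1,h_2,h_3$ be the extensions (9) of the constant $1$. The event $G$ that all three syndromes are nonzero has probability at least $1-3\alpha$.

For $0<\rho_*<1/4$, write
$$P(v)=v^{n-3D-1}(v^D-\rho_*^D)^2\big(v^D-(3\rho_*)^D\big)=\sum_{i=0}^3c_i^\circ v^{n-iD-1}.$$
Fix $\rho_*$ so small that $2^{3m}\sum_{i\ge1}|c_i^\circ|<\alpha/2$. Choose integers $r_*$ with $z_{r_*}\to\rho_*$, and put $t_*=t_{r_*}$.

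Let $p_j=K_{j-1}^{d-1}$, $c_0=1$ and $c_3=c_3^\circ$. Choose $c_1,c_2$ so that $P_d=\sum_ic_ip_{n-iD}$ has a double zero at $z_{r_*}$. By Claim 4(c), the matrix of this linear system tends to the Wronskian matrix of two distinct monomials at $\rho_*$, which is nonsingular. Hence the choice is possible for large $d$, and $c_i\to c_i^\circ$.

For large $d$, we have
$$p_{n-D}(v)>0,\qquad P_d(v)\le-c(v-z_{r_*})^2p_{n-D}(v)\qquad(d^{-1/4}\le v\le2\rho_*).\tag{E.1}$$
Indeed, on $[\rho_*/2,2\rho_*]$ the polynomial $P_d/(v-z_{r_*})^2$ converges uniformly to $P/(v-\rho_*)^2$, which is negative there. On the remaining interval, Claim 4(c) gives $P_d(v)=P(v)+o(v^{n-3D-1})\le-cv^{n-3D-1}$.

*Neighborhood averages.* Define
$$J(t)=\sum_{i=0}^3c_iB_{n-iD}(t),\qquad\ell(t)=\frac{B_{n-D}(t)}{B_{n-D}(t_*)},\qquad W=\{t:|t/t_*-1|<1/d\}.$$
By (A.1) and Claim 4(a), $B_{n-D}(t_*)\to\rho_*^{n-D}$, and $\ell\to1$ uniformly on $[t_*/5,5t_*]$.

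Let $t_-$ and $t_+$ be the smallest and largest $t_r$ with $d^{-1/4}\le z_r\le2\rho_*$. By Claim 4(b) and (E.1), $J(t_*)=0$, and $J(t_r)\le-cd^{-2}\ell(t_r)<0$ at every other $t_r\in[t_-,t_+]$. The functions $tJ(t)$ and $t\ell(t)$ are piecewise linear. So the same inequality holds on every segment of $[t_-,t_+]$ that does not touch $t_*$.

For $d/4\le r\le d/2-1$, comparing binomial coefficients gives $1+2/d\le t_{r+1}/t_r\le5$. Thus $W$ lies within the two segments that touch $t_*$. On such a segment, write $t=(1-s)t_*+st'$, where $t'$ is its other endpoint. Then $tJ(t)=st'J(t')$, and $s\ge1/(4d)$ when $t\notin W$. Consequently,
$$J\le0\ \text{ on }W,\qquad J\le-cd^{-3}\ell<0\ \text{ on }[t_-,t_+]\setminus W.\tag{E.2}$$
By Claim 4(b) and (c), the slope of $tJ(t)$ on these two segments tends to $\rho_*P(\rho_*)=0$. Hence
$$|J(t)|\le o(1)\,|t/t_*-1|\qquad\text{on }W.\tag{E.3}$$
Finally, (A.1) gives $t_+\ge\exp(-O(\sqrt d))$. All degrees in $J$ and $\ell$ are at least $n-3D\ge45$. By Claim 4(d),
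$$|J(t)|+|\ell(t)|=O(d^{-9})\qquad(t\ge t_+).\tag{E.4}$$

*The labels.* Choose $\Lambda>0$ with $\Phi(-\gamma\sqrt\lambda\,\Lambda)\le\alpha$ for all the given pairs. On the nonzero syndromes of the first block, let $g$ equal $-z$ on a set whose probability is within $\alpha$ of $\pi$, and $\Lambda$ elsewhere. Put $\kappa=d^{-4}$ and $b=d^{-5}$. Give each instance an independent random label with mean
$$\eta=\chi\Big[(1-2\alpha)(1+c_1h_1+c_2h_1h_2+c_3h_1h_2h_3)+\frac{\kappa\bar g}{B_{n-D}(t_*)}\Big]+b.$$
For large $d$, we have $1-3\alpha\le\chi\eta\le1$. Except with probability $O(\alpha)$, a test instance therefore lies in $G$ and has label $\chi$. By Eqs. (6) and (9), its margin is then
$$\chi\mu_x(t)=(1-2\alpha)J(t)+\kappa g\,\ell(t)+b\chi.\tag{E.5}$$
Set $N_0=\lceil\kappa^{-2}/t_*\rceil$ and $N=\lfloor\lambda N_0\rfloor$. Then $Nt_*\kappa^2\to\lambda$. Since $I(\rho_*)<1/4$, we also have $N\le2^{d/4}$ for large $d$.

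*Upper bound.* Take $k=\lfloor Nt_*\rfloor$. The mean and variance of a uniform order statistic give $\tau_{N,k}/t_*-1=O(\kappa)$ in probability. By (E.3) and Eq. (E.5), the margin is $\kappa(g+o(1))$ in probability. Eqs. (3) and (10) give
$$\mathscr E_k(N,\sigma)\le\pi\Phi(\gamma\sqrt\lambda\,z)+O(\alpha)+o(1).$$
The choice $k=N$ gives error at most $1/2$.

*Lower bound.* Let $k$ be arbitrary and write $\tau=\tau_{N,k}$. All estimates here are uniform in $k$. By (A.1), $t_-/t_*$ is exponentially small in $d$. Hence $\Pr(\tau<t_-)\le Nt_-=o(1)$.

Suppose that $\tau\ge t_-$ and $\tau\notin W$. By (E.2), (E.4) and Eq. (E.5), the margin is at most $b(\chi+1/d)$. Concavity of $a_k$ gives $a_k(u')-a_k(u)\le u'/u-1$ for $0<u\le u'\le1$. Therefore
$$\psi_k\big(\gamma b(1+1/d)\big)+\psi_k\big(\gamma b(-1+1/d)\big)\ge1-o(1).$$
Since $\chi$ is a fair sign, the error given $\tau$ is at least $\frac12-O(\alpha)-o(1)$.

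It remains to consider $\tau\in W$. By Chebyshev's inequality, the numbers of ranks below the two endpoints of $W$ both lie within $(1\pm2/d)Nt_*$, with probability $1-o(1)$. If $k$ is outside this range, then $\Pr(\tau\in W)=o(1)$.

If $k$ is inside this range, then $\kappa\sqrt k\to\sqrt\lambda$. By (E.2), the margin on $W$ is at most $\kappa(g+o(1))$. By (3), the error given $\tau\in W$ is at least $\pi\Phi(\gamma\sqrt\lambda\,z)-O(\alpha)-o(1)$.

Combining the cases, every $k$ satisfies
$$\mathscr E_k(N,\sigma)\ge\min\{\tfrac12,\ \pi\Phi(\gamma\sqrt\lambda\,z)\}-O(\alpha)-o(1).$$

*A deterministic concept.* Choose the $2^d$ values $f(x)$ independently, with means $\eta(x)$. When the training and test instances are all distinct, their labels have the same law as above. Hence the mean over $f$ of each $\mathscr E_k(N,\sigma)$ is within $(N+1)^22^{-d}=o(1)$ of its value for random labels.

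Changing one value of $f$ changes $\mathscr E_k(N,\sigma)$ by at most $(N+1)2^{-d}$. By the bounded differences inequality [13], a deviation of more than $\alpha$ from the mean has probability at most
$$2\exp\big(-2\alpha^22^d/(N+1)^2\big).$$
Since $N\le2^{d/4}$, a union bound covers all $k\le N$ and all the given pairs. Thus some concept $f$ satisfies all the estimates simultaneously. Taking $\alpha$ small and then $d$ large proves the claim. □

## References

[1] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, Monotone learning, in: Proc. Conf. on Learning Theory, 2022; arXiv:2202.05246.

[2] T. Cannings, Y. Fan, R. Samworth, Classification with imperfect training labels, Biometrika 107 (2020) 311–330.

[3] K. Chaudhuri, S. Dasgupta, Rates of convergence for nearest neighbor classification, in: Advances in Neural Information Processing Systems, 2014; arXiv:1407.0067.

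[4] L. Chen, Y. Min, M. Belkin, A. Karbasi, Multiple descent: design your own generalization curve, in: Advances in Neural Information Processing Systems, 2021; arXiv:2008.01036.

[5] T. Cover, P. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory 13 (1967) 21–27.

[6] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

[7] P. Hall, B. Park, R. Samworth, Choice of neighbor order in nearest-neighbor classification, Ann. Statist. 36 (2008) 2135–2152.

[8] P. Hall, R. Samworth, Properties of bagged nearest neighbour classifiers, J. Roy. Statist. Soc. Ser. B 67 (2005) 363–379.

[9] J. Langford, J. Shawe-Taylor, PAC-Bayes & margins, in: Advances in Neural Information Processing Systems, 2002.

[10] P. Langley, W. Iba, Average-case analysis of a nearest neighbor algorithm, in: Proc. 13th Internat. Joint Conf. on Artificial Intelligence, 1993, pp. 889–894.

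[11] M. Loog, T. Viering, A. Mey, Minimizers of the empirical risk and risk monotonicity, in: Advances in Neural Information Processing Systems, 2019.

[12] F. MacWilliams, N. Sloane, The Theory of Error-Correcting Codes, North-Holland, Amsterdam, 1977.

[13] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[14] P. Nakkiran, P. Venkat, S. Kakade, T. Ma, Optimal regularization can mitigate double descent, in: Proc. Internat. Conf. on Learning Representations, 2021.

[15] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[16] S. Okamoto, N. Yugami, Effects of domain characteristics on instance-based learning algorithms, Theoret. Comput. Sci. 298 (2003) 207–233.

[17] V. Pestov, A universally consistent learning rule with a universally monotone error, J. Mach. Learn. Res. 23 (2022); arXiv:2108.09733.

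[18] J. Zavatone-Veth, C. Pehlevan, Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769, 2024.
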